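# Path Connectedness and a Characterization of Compact Solution Sets for Upper Semicontinuous Partially Ordered Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set optimization problems ordered by the Minkowski difference, with a compact convex feasible set and a compact-valued, strictly natural quasi-convex objective map. Kapoor, Ahmad and Sharma proved that the solution set is path connected if the map is continuous and all Minkowski differences of its values are nonempty. We show that upper semicontinuity suffices, with no condition on the differences. We then determine exactly which compact spaces occur as solution sets of these upper semicontinuous problems. They are the compact metrizable spaces with a path stratification, a countable hereditary network of closed path connected sets. In particular, every Peano continuum occurs, already for strictly convex problems with decisions in $\ell^2$ and values in $\mathbb R^3$. For continuous maps, in contrast, the solution set is contractible. We close with an application to best replies in games under uncertainty.

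**Keywords.** Minkowski difference; Path connectedness; Peano continuum; Set optimization; Upper semicontinuity.

## 1. Introduction

In set optimization, decisions are ranked by comparing their sets of outcomes. Kuroiwa's relations [9] are the usual tool for this comparison. Karaman et al. [8] used the Minkowski difference to define other relations, which are partial orders on bounded sets. This paper concerns one of them, the $m$-lower relation.

The topology of solution sets was first studied for vector problems. Peleg [11] proved contractibility of efficient sets of closed convex subsets of Euclidean space. Makarov and Rachkovski [10] proved arcwise connectedness for convex compacta ordered by a cone with a strictly positive functional. For Kuroiwa's relations, Han, Wang and Huang [3] obtained arcwise connectedness and Jiménez [5] obtained connectedness, both under strict natural quasi-convexity. Chen and Han [1] obtained contractibility on compact starshaped sets, for cone-continuous, strictly quasi convexlike maps.

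For partial set orders, topological properties of solution sets are the subject of Sharma and Khushboo [12], whose text we could not consult, and of Kapoor, Ahmad and Sharma [6]. The closest result known to us is [6, Theorem 4.1]. It states that the minimal and weak minimal solution sets are path connected when $S$ is compact and convex and $F$ is continuous, compact-valued and strictly natural $ml$-type quasi-convex. That paper also assumes throughout that $F(x)\mathbin{\dot-}F(y)\ne\emptyset$ for all $x,y$. This forces all values of $F$ to be translates of one set (Remark 2.1).

We improve this theorem and prove a converse.

- Theorem 4.1 removes lower semicontinuity and the assumption on differences. It also strengthens path connectedness to the existence of a *path stratification*. For minimal solutions, strictness is weakened to injectivity of $F$ on the solution set. If $F$ is continuous on the solution set, that set is an absolute retract.
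- Theorem 5.1, our main result, shows that a nonempty compact metrizable space is homeomorphic to the solution set of such an upper semicontinuous problem **if and only if** it has a path stratification. Thus circles, compact connected manifolds, the Menger curve and the Warsaw circle all occur, while the cone over the Cantor set does not.

The converse is proved for compact spaces only, and it uses an infinite-dimensional decision space. We know of no earlier characterization of this kind.

Section 2 fixes the notation. Section 3 translates between set-valued maps and sequences of scalar functions. Section 4 proves path connectedness, and Section 5 proves the converse. Section 6 treats games, and Section 7 concludes.

## 2. Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces, and let $C\subseteq Y$ be a closed convex pointed cone with nonempty interior. For nonempty compact $A,B\subseteq Y$, put $A\mathbin{\dot-}B=\{y:y+B\subseteq A\}$. The relations $\preceq_C^{ml}$ and $\prec_C^{ml}$ of [8] require this set to meet $-C$ and $-\operatorname{int}C$, respectively. Dropping the indices, we have
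$$A\preceq B\iff B\subseteq A+c\ \text{ for some }c\in C,$$
$$A\prec B\iff B\subseteq A+c\ \text{ for some }c\in\operatorname{int}C.$$

A nonempty bounded set contains no translate of itself by a nonzero vector. Hence $\preceq$ is a partial order and $\prec$ is irreflexive. Also, $A\prec B\preceq D$ implies $A\prec D$. Since $B\subseteq\lambda B+(1-\lambda)B$ for $\lambda\in[0,1]$,
$$A_1\preceq B,\quad A_2\preceq B\quad\Longrightarrow\quad \lambda A_1+(1-\lambda)A_2\preceq B.\tag{2.1}$$

Let $\emptyset\ne S\subseteq X$, and let $F:S\rightrightarrows Y$ have nonempty compact values. We consider the problem
$$\min F(x)\quad\text{subject to }x\in S.\tag{P}$$

**Definition 2.1.** A point $x\in S$ is *minimal* if $y\in S$ and $F(y)\preceq F(x)$ imply $F(y)=F(x)$. It is *weakly minimal* if no $y\in S$ satisfies $F(y)\prec F(x)$. The corresponding sets are denoted by $\operatorname{Min}(F,S)\subseteq\operatorname{WMin}(F,S)$.

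**Definition 2.2** ([6]). Let $S$ be convex. The map $F$ is *natural $ml$-type $C$-quasi-convex* if, for all $x,y\in S$ and $t\in[0,1]$, some $\lambda\in[0,1]$ satisfies
$$F(tx+(1-t)y)\preceq\lambda F(x)+(1-\lambda)F(y).$$
It is *$ml$-type $C$-convex* if one can take $\lambda=t$. The *strict* versions require $\prec$ whenever $x\ne y$ and $0<t<1$. We omit "$ml$-type $C$-" from these names.

Write $\operatorname{ex}(A,B)=\max_{a\in A}d(a,B)$, and let $h(A,B)=\max\{\operatorname{ex}(A,B),\operatorname{ex}(B,A)\}$ be the Hausdorff distance. As its values are compact, $F$ is upper semicontinuous (u.s.c.) exactly when $x_n\to x$ implies $\operatorname{ex}(F(x_n),F(x))\to0$. It is lower semicontinuous (l.s.c.) exactly when $x_n\to x$ implies $\operatorname{ex}(F(x),F(x_n))\to0$.

**Remark 2.1.** Suppose that $F(y)+a\subseteq F(x)$ and $F(x)+b\subseteq F(y)$. Then $F(x)+a+b\subseteq F(x)$, so $a+b=0$ and $F(x)=F(y)+a$. The standing assumption of [6] therefore reduces (P) to a vector problem. We do not make that assumption.

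**Lemma 2.1.** *If $S$ is convex and $F$ is strictly natural quasi-convex, then $\operatorname{Min}(F,S)=\operatorname{WMin}(F,S)$, and $F$ is injective on this set.*

*Proof.* Let $x$ be weakly minimal and $F(y)\preceq F(x)$. If $y\ne x$, then (2.1) gives, for some $\lambda$,
$$F\big(\tfrac{x+y}2\big)\prec\lambda F(x)+(1-\lambda)F(y)\preceq F(x),$$
a contradiction. So $y=x$, and both claims follow. □

A nonempty metrizable space $E$ is an *absolute retract* if every continuous map from a closed subset of a metric space into $E$ extends continuously to the whole space. Such a space is path connected and contractible. A *network* of a space is a family of subsets such that every open set is a union of members of the family.

**Definition 2.3.** A *path stratification* of a metrizable space $Z$ is a countable family $\mathscr N$ of nonempty closed path connected subsets such that

(a) $Z\in\mathscr N$;

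(b) for each $N\in\mathscr N$, the members of $\mathscr N$ contained in $N$ form a network of $N$.

This notion is modelled on Sierpiński's schemes of closed sets [13].

**Example 2.1.** Let $Z$ be metrizable and let $\psi:[0,\infty)\to Z$ be continuous and onto. Then $Z$ and the images of the compact intervals with rational endpoints form a path stratification. This covers the Warsaw circle. It also covers every Peano continuum (nonempty compact, connected, locally connected metrizable space), which is a continuous image of $[0,1]$ by the Hahn–Mazurkiewicz theorem.

**Example 2.2.** In a space with a path stratification, each open set has countably many path components. The cone over the Cantor set is path connected, but deleting its vertex leaves uncountably many path components. So it has no path stratification.

## 3. Scalarization and Generalized Convexity for Set-valued Maps

The cube $\mathbb I=[0,1]^{\mathbb N}$ carries the product topology and the coordinatewise order. For nonempty compact $D,A\subseteq Y$, define
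$$\varphi(D,A)=\inf_{c\in C}\operatorname{ex}(D,A+c).$$
This is a scalarization in the spirit of [4, 7].

**Lemma 3.1.** *For nonempty compact sets, the following hold.*

(a) *$0\le\varphi(D,A)\le\operatorname{ex}(D,A)$ and $\varphi(D,A)\le\varphi(D,B)+\varphi(B,A)$.*

(b) *$\varphi(D,A)=0$ if and only if $A\preceq D$.*

(c) *If $A\preceq\lambda A_1+(1-\lambda)A_2$ with $\lambda\in[0,1]$, then $\varphi(D,A)\le\lambda\varphi(D,A_1)+(1-\lambda)\varphi(D,A_2)$.*

*Proof.* (a) Take $c=0$ for the first claim. For the second, use
$$\operatorname{ex}(D,A+c+c')\le\operatorname{ex}(D,B+c)+\operatorname{ex}(B,A+c').$$

(b) Suppose $\operatorname{ex}(D,A+c_n)\to0$ with $c_n\in C$. The distance from $c_n$ to the compact set $D-A$ tends to zero, so a subsequence converges to some $c\in C$. Then $D\subseteq A+c$. The converse is clear.

(c) By (a) and (b), $\varphi(D,A)\le\varphi(D,\lambda A_1+(1-\lambda)A_2)$. For $c_1,c_2\in C$, convexity of the norm gives
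$$\operatorname{ex}\big(D,\lambda(A_1+c_1)+(1-\lambda)(A_2+c_2)\big)\le\lambda\operatorname{ex}(D,A_1+c_1)+(1-\lambda)\operatorname{ex}(D,A_2+c_2).$$
Now take infima. □

**Proposition 3.1.** *Let $S$ be compact and convex, and let $F$ be u.s.c. and natural quasi-convex. There is a map $f:S\to\mathbb I$ with lower semicontinuous coordinates such that*

(a) *$F(y)\preceq F(x)$ if and only if $f(y)\le f(x)$;*

(b) *the set $Q=\{r\in\mathbb I:f(x)\le r\text{ for some }x\in S\}$ is compact and convex;*

(c) *if the restriction of $F$ to a subset of $S$ is continuous, so is that of $f$.*

*Proof.* The set $F(S)=\bigcup_xF(x)$ is compact. So there is a sequence $(D_i)$ of values of $F$ that is $h$-dense among all its values. Fix $R>\operatorname{diam}F(S)$ and put $f_i(x)=\varphi(D_i,F(x))/R$. Lemma 3.1(a) gives
$$f_i(x)\le f_i(y)+\operatorname{ex}(F(y),F(x))/R.$$
This proves lower semicontinuity and (c).

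If $F(y)\preceq F(x)$, then $f(y)\le f(x)$ by Lemma 3.1(c). Conversely, if $f(y)\le f(x)$, then for every $i$,
$$\varphi(F(x),F(y))\le\varphi(F(x),D_i)+\varphi(D_i,F(x))\le2h(D_i,F(x)).$$
The left side is therefore zero, which proves (a).

The set $Q$ is a projection of the compact set $\{(x,r):f(x)\le r\}$, so it is compact. For $x,y\in S$, consider
$$\Gamma=\{(t,\lambda)\in[0,1]^2:f(tx+(1-t)y)\le\lambda f(x)+(1-\lambda)f(y)\}.$$
This set is compact. Its section over each $t$ is an interval, which is nonempty by Lemma 3.1(c). A partition of $\Gamma$ into two nonempty closed sets would project to such a partition of $[0,1]$, so $\Gamma$ is connected. It contains $(0,0)$ and $(1,1)$, so every $\lambda\in[0,1]$ occurs as a second coordinate. Hence $Q$ is convex. □

For $Q\subseteq\mathbb I$, let $E(Q)$ be the set of its minimal points. The next lemma is a version for $\mathbb I$ of the results in [10, 11]. We give a direct proof.

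**Lemma 3.2.** *If $Q\subseteq\mathbb I$ is nonempty, compact and convex, then $E(Q)$ is an absolute retract.*

*Proof.* For $r\in Q$ and $\varepsilon>0$, the function
$$s\mapsto\sum_i2^{-i}\big[(s_i-r_i)^++\varepsilon s_i^2\big]$$
is strictly convex and strictly increasing on $Q$. It is jointly continuous in $(s,r,\varepsilon)$. So it has a unique minimizer $P(r,\varepsilon)$, which lies in $E(Q)$ and depends continuously on $(r,\varepsilon)$.

Comparison with $s=r$ gives $\sum_i2^{-i}(P_i(r,\varepsilon)-r_i)^+\le\varepsilon$. Thus, if $r^n\to r\in E(Q)$ and $\varepsilon_n\to0$, every cluster point $s$ of $P(r^n,\varepsilon_n)$ satisfies $s\le r$. Consequently $P(r^n,\varepsilon_n)\to r$.

Let $V_0$ be a nonempty closed subset of a metric space $V$, and let $u:V_0\to E(Q)$ be continuous. By Dugundji's theorem [2], a continuous map from $V_0$ into a convex subset of a locally convex space extends continuously to $V$ with values in that subset. Let $\bar u:V\to Q$ be such an extension. The map equal to $u$ on $V_0$ and to $P(\bar u(v),d(v,V_0))$ elsewhere is a continuous extension with values in $E(Q)$. □

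We also need to pass from scalar functions back to sets.

**Proposition 3.2.** *Let $Y=\mathbb R^3$ and $C=\mathbb R^3_+$. Let $S$ be convex, and let $f_0,f_1,\ldots:S\to[0,1]$ be convex, with $f_0$ strictly convex. There is a strictly convex map $F:S\rightrightarrows\mathbb R^3$ with nonempty compact convex values such that*
$$F(y)\preceq F(x)\iff f_i(y)\le f_i(x)\ \text{ for all }i\ge0.$$
*If all $f_i$ are lower semicontinuous, then $F$ is u.s.c. If all $f_i$ are upper semicontinuous, then $F$ is l.s.c.*

*Proof.* Put $e=(1,1,1)$ and identify $e^\perp$ with the Euclidean plane. Let $v_0=(1,0)$ and $v_i=(\cos\frac1i,\sin\frac1i)$ for $i\ge1$. For $i\ge1$, choose $0<\varepsilon_i\le2^{-i}$ with $\langle v_j,v_i\rangle\le1-\varepsilon_i$ for all $j\ge0$, $j\ne i$. For a sequence $r=(r_i)_{i\ge0}$ in $[0,1]$, define
$$\Delta(r)=\{u\in e^\perp:\|u\|\le1,\ \langle u,v_i\rangle\le1-\varepsilon_ir_i\ (i\ge1)\},\qquad G(r)=\Delta(r)+[r_0,1]e.$$

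The set $\Delta(r)$ contains $\pm v_0$ and all points $(1-\varepsilon_ir_i)v_i$. Suppose $\Delta(r')\subseteq\Delta(r)+w$. Then $\|\pm v_0-w\|\le1$, so $w=0$. Testing the points $(1-\varepsilon_ir_i')v_i$ then gives $r_i\le r_i'$ for $i\ge1$. Hence, for $c\in C$, the inclusion $G(r')\subseteq G(r)+c$ holds exactly when $r\le r'$ and $c=\beta e$ with $0\le\beta\le r_0'-r_0$. Thus $G(r)\preceq G(r')$ means $r\le r'$, and $G(r)\prec G(r')$ means that in addition $r_0<r_0'$.

Put $F=G\circ f$, where $f=(f_i)_{i\ge0}$. Its strict convexity follows from this description of $\prec$ and the inclusion
$$tG(r)+(1-t)G(r')\subseteq G(tr+(1-t)r').$$

With $\kappa=\sup_{i\ge1}\varepsilon_i|r_i-r_i'|$, we have $(1-2\kappa)\Delta(r)\subseteq\Delta(r')$. So $G$ is $h$-continuous for the product topology. Finally, with coordinatewise maxima and minima,
$$G(\max\{f(y),f(x)\})\subseteq F(y)\subseteq G(\min\{f(y),f(x)\}).$$
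Letting $y\to x$ proves both semicontinuity claims. □

## 4. Path Connectedness of Solution Sets under Upper Semicontinuity

**Theorem 4.1.** *Let $S$ be nonempty, compact and convex. Let $F$ be u.s.c. and natural quasi-convex, with nonempty compact values. Assume that $F$ is injective on $M=\operatorname{Min}(F,S)$. Then:*

(a) *$M$ is nonempty and path connected;*

(b) *$M$ has a path stratification;*

(c) *if $F|_M$ is l.s.c., then $M$ is an absolute retract, and hence contractible.*

*If $F$ is strictly natural quasi-convex, the injectivity assumption holds automatically and $M=\operatorname{WMin}(F,S)$.*

*Proof.* Take $f$ and $Q$ from Proposition 3.1. Part (a) of that proposition gives $f(M)=E(Q)$. If $r\in E(Q)$ and $f(x)\le r$, then $f(x)=r$ and $x\in M$. By injectivity there is exactly one such $x$; call it $\sigma(r)$.

The graph of $\sigma$ is $\{(r,x)\in E(Q)\times S:f(x)\le r\}$, which is closed in $E(Q)\times S$. Since $S$ is compact, $\sigma:E(Q)\to M$ is a continuous bijection. Lemma 3.2 now gives (a). In case (c), the inverse $f|_M$ is also continuous, so $M$ is homeomorphic to $E(Q)$.

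For (b), let $q$ range over the countable set of points of $\mathbb I$ whose coordinates are rational and eventually equal to $1$. Put
$$M_q=\{x\in M:f(x)\le q\},\qquad Q_q=\{r\in Q:r\le q\}.$$
Each $M_q$ is closed in $M$, and $M_{(1,1,\ldots)}=M$. Since $E(Q_q)=E(Q)\cap Q_q$, we have $M_q=\sigma(E(Q_q))$. By Lemma 3.2, each nonempty $M_q$ is path connected.

Given $x\in M_q$, choose points $q^k\le q$ of the same type that decrease coordinatewise to $f(x)$. The compact sets $\{y\in S:f(y)\le q^k\}$ decrease to $\{x\}$. Thus, for any neighbourhood $U$ of $x$, we have $x\in M_{q^k}\subseteq M_q\cap U$ for large $k$. So the nonempty sets $M_q$ form a path stratification.

The last assertion is Lemma 2.1. □

**Corollary 4.1.** *Let $S$ be nonempty and convex, and let $F$ be u.s.c. and strictly natural quasi-convex, with nonempty compact values. Suppose that $S_b=\{x\in S:F(x)\cap(b-C)\ne\emptyset\}$ is compact for every $b\in Y$. Then $\operatorname{Min}(F,S)=\operatorname{WMin}(F,S)$ is nonempty and path connected.*

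*Proof.* We have $S_b=\{x:F(x)\preceq\{b\}\}$. This set is convex by (2.1), and transitivity gives $\operatorname{Min}(F,S_b)=S_b\cap\operatorname{Min}(F,S)$. Since $\operatorname{int}C\ne\emptyset$, any two points of $S$ lie in a common $S_b$. Apply Theorem 4.1 and Lemma 2.1. □

The proof in [6] uses lower semicontinuity of $L(x)=\{y:F(y)\preceq F(x)\}$ to retract $S$ onto $M$. Without the assumption on differences, this method fails even for continuous maps.

**Example 4.1.** Apply Proposition 3.2 on $S=[0,1]$ with $f_0(x)=x^2$ and $f_i(x)=1-x+x^i$ for $i\ge1$. The map $F$ is continuous and strictly convex. We have $L(1)=S$, and $L(x)=\{x\}$ for $x<1$. So $L$ is not l.s.c., and $M=[0,1)$ is not a retract of $S$.

The next two examples show that neither upper semicontinuity nor injectivity can be omitted.

**Example 4.2.** On the closed unit disc $S$, let
$$f_0(x)=\tfrac1{20}\|x-(1,2)\|^2,\qquad f_1(x)=\tfrac1{20}\|x-(-1,2)\|^2,\qquad f_i=0\quad(i\ge2).$$
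The Pareto set is a boundary arc $\Gamma$ with midpoint $p=(0,1)$. Each point outside $\Gamma$ is beaten strictly in $f_0$ and $f_1$ by a nonempty open set of points. Now redefine $f_0(p)=f_1(p)=1$. This preserves strict convexity, because $p$ is an extreme point. Proposition 3.2 gives an l.s.c. strictly convex map whose solution set $\Gamma\setminus\{p\}$ is disconnected.

**Example 4.3.** Let $\Sigma$ be the closure of $\{(t,\sin\frac1t,t^2):0<t\le1\}$. Take $S=\operatorname{conv}\Sigma$, $F(x)=\{(-x_1,x_3)\}$ and $C=\mathbb R^2_+$. Strict convexity of $t^2$ gives $M=\{x\in S:x_3=x_1^2\}=\Sigma$. This set is not path connected.

## 5. Characterization of Compact Solution Sets

Let $(Z,d)$ be a compact metric space with more than one point and with a path stratification. We first grow a tree inside $Z$. We then construct functions that are convex along the tree and lower semicontinuous on $Z$. These functions will define a problem (P) on the probability measures on $Z$.

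**Lemma 5.1.** *There exist*

- *arcs $A_n\subseteq Z$ with an endpoint $p_n$ $(n\ge1)$ such that $A_n\cap T_{n-1}=\{p_n\}$, where $T_0=\{p_1\}$ and $T_n=T_{n-1}\cup A_n$,*
- *maps $\pi_n:Z\to T_n$ $(n\ge0)$, not necessarily continuous, that fix each point of $T_n$,*
- *countable families $\mathscr K_m$ $(m\ge1)$ of compact sets, with $A_m\in\mathscr K_m$,*

*with the following properties, where $T=\bigcup_nT_n$.*

(a) *For each $x$ and $n\ge1$, either $\pi_nx=\pi_{n-1}x$, or $\pi_{n-1}x=p_n$ and $\pi_nx\in A_n$.*

(b) *Each $x\in Z$ is a cluster point of the sequence $(\pi_nx)$.*

(c) *$\bigcup_m\mathscr K_m$ is a network of $Z$. Each $x\notin T$ lies in a member of $\mathscr K_m$ for infinitely many $m$.*

(d) *If $K\in\mathscr K_m$, then $K\cap T_m$ is a subarc of $A_m$, $\pi_{m-1}(K)=\{p_m\}$, and $\pi_n(K)\subseteq K$ for $n\ge m$. For $n>m$, either $A_n\subseteq K$ or $A_n\cap K\subseteq\{p_n\}$.*

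*Proof.* We use the standard fact that distinct points of a path connected Hausdorff space are joined by an arc.

*Step 1: blocks and cells.* Call a compact subset of $Z$ a *block* if it has a path stratification. Arcs are blocks, and so are the members of a path stratification of a block. Hence a relatively open subset of a block is, for each $\varepsilon>0$, a countable union of blocks of diameter less than $\varepsilon$. Such a subset has countably many path components, and each of them is a countable union of blocks.

A *cell* is a nonempty countable union $W$ of blocks, together with a *base point* $p\notin W$ such that $W\cup\{p\}$ is path connected. Note that $p\in\operatorname{cl}W$.

*Step 2: splitting a cell.* Let $A\subseteq W\cup\{p\}$ be an arc with endpoint $p$, and let $\varepsilon>0$. Choose blocks $N_1,N_2,\ldots\subseteq W\cup\{p\}$ of diameter less than $\varepsilon$ that cover $W$, such that each $N_j$ meets $K_{j-1}$, where
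$$K_0=A,\qquad K_j=K_{j-1}\cup N_j.$$
To obtain them, list a cover of $W$ by small blocks. Before each block, insert consecutive small subarcs of an arc in $W\cup\{p\}$ from $p$ to that block.

The path components of $N_j\setminus K_{j-1}$ are the *children of rank $j$*. From a point of such a child $W'$, follow a path in $N_j$ until it first meets $K_{j-1}$, at a point $p'$. Then $W'$ is a cell with base point $p'$, and $\operatorname{diam}(W'\cup\{p'\})<\varepsilon$.

The children form a countable partition of $W\setminus A$. The set $K_j\setminus A$ is the union of the children of rank at most $j$. In particular, the base point of a child lies in $A$ or in a child of smaller rank.

*Step 3: the induction.* At stage $n$ we have $T_n$ and a countable partition $\mathscr W_n$ of $Z\setminus T_n$ into cells. We start with any point $p_1$ and the single cell $Z\setminus\{p_1\}$, based at $p_1$. To reach stage $n$, choose $W_n\in\mathscr W_{n-1}$ whose base point $p_n$ lies in $T_{n-1}$. Split it along an arc $A_n$ with $\varepsilon=1/n$, and replace it by its children.

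The *route* of $x$ at stage $n$ starts at $x$. As long as the current point is outside $T_n$, it moves to the base point of the cell containing that point. Every route is finite, by induction on $n$. Indeed, the route at stage $n$ agrees with the previous one unless it enters $W_n$. In that case the previous route ended at $p_n$, and the new one passes through children of decreasing rank and ends in $A_n$.

Let $\pi_nx$ be the last point of the route. This proves (a), and $\pi_{n-1}$ equals $p_n$ on $W_n\cup\{p_n\}$.

We can arrange that every cell ever created is eventually split. Given a current cell $V$, let $V=V_k,\ldots,V_1$ be the cells visited by the route of one of its points. Split $V_1,\ldots,V_{k-1}$ in turn, each along an arc ending at the base point of the next. The base point of $V$ is now in the tree. Split $V$ along an arc that does not cover it, so that the process never stops. Label the cells created at stage $n$ by pairs $(n,j)$, and always apply this procedure to the current cell whose label comes first in a fixed enumeration of all pairs.

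*Step 4: the families.* Let $\mathscr K_m$ consist of the sets $K_j$, $j\ge0$, from the splitting of $W_m$, and of countably many subarcs forming a network of $A_m$. These sets cover $W_m$ and lie in $W_m\cup\{p_m\}$.

If $x\notin T$, then $x\in W_m$ for infinitely many $m$, and each of these cells is a child of the preceding one. Along these indices $\operatorname{diam}(W_m\cup\{p_m\})\to0$, so $\pi_{m-1}x=p_m\to x$. This gives (b) and (c) at points outside $T$. At points of $T$ they are clear.

Let $K\in\mathscr K_m$. The first two claims of (d) hold by construction. By induction on $n\ge m$, the set $K\setminus T_n$ is a union of cells of $\mathscr W_n$. Being closed, $K$ contains their base points, so $\pi_n(K)\subseteq K$. For $n>m$, the cell $W_n$ is either contained in $K$ or disjoint from it. This gives the last claim. □

By (a), the restriction of $\pi_{n-1}$ to $T_n$ collapses $A_n$ to $p_n$. It is therefore continuous, and $\pi_k\circ\pi_n=\pi_k$ for $k\le n$.

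**Proposition 5.1.** *There are lower semicontinuous functions $g_i:Z\to[0,1]$, $i\ge1$, such that*

(a) *their zero sets form a network of $Z$;*

(b) *for each Borel probability measure $\mu$ on $Z$, some $z\in Z$ satisfies $g_i(z)\le\int g_i\,d\mu$ for all $i$.*

*Proof.* *Step 1: a metric on the tree.* Enumerate $\bigcup_m\mathscr K_m$ as $K^1,K^2,\ldots$. Choose $\eta_n>0$ with $\eta_{n+1}\le\eta_n/2$ and
$$2\eta_n<d(p_n,K^i)\qquad\text{whenever }i\le n\text{ and }p_n\notin K^i.\tag{5.1}$$
Put $a_n=1-2^{-n}$. Choose homeomorphisms $\gamma_n:[0,1]\to A_n$ with $\gamma_n(0)=p_n$ and
$$d(\gamma_n(t),p_n)\le\eta_n\qquad\text{for }t\le a_n.\tag{5.2}$$

Let $\tau_0=1$ and $\tau_n=2^{-n}\tau_{n-1}$. Give $T$ the tree metric $\rho$ in which $\gamma_n$ has constant speed $\tau_n$. On each finite tree $T_n$, the metrics $\rho$ and $d$ induce the same topology. Below, convexity on $T$ means convexity along constant-speed $\rho$-geodesics, and Lipschitz constants refer to $\rho$.

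*Step 2: the functions.* Fix $K=K^i\in\mathscr K_m$; we define $g=g_i$. On $T_m$, put $g=\rho(\cdot,K\cap T_m)$. For $n>m$, put $g=0$ on $A_n$ if $A_n\subseteq K$. Otherwise put
$$g(\gamma_n(t))=(1-t)g(p_n)+ta_n.\tag{5.3}$$

We claim that, for $n\ge m$, the function $g|_{T_n}$ is convex and $1/\tau_n$-Lipschitz, takes values in $[0,a_n]$, and vanishes exactly on $K\cap T_n$. For $n=m$, it is the distance to a subarc in a tree of total length at most $a_m$, so the claim holds.

Let $n>m$. If $A_n\subseteq K$, then $g(p_n)=0$, and extension by zero preserves all these properties. Otherwise $A_n\cap K\subseteq\{p_n\}$, and the slope of $g$ along $A_n$ satisfies
$$\frac1{\tau_n}\ge\frac{a_n-g(p_n)}{\tau_n}\ge\frac{2^{-n}}{\tau_n}=\frac1{\tau_{n-1}}.$$
This slope is at least the Lipschitz constant on $T_{n-1}$, so convexity is preserved across $p_n$. The other properties are immediate, and the claim follows.

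By Lemma 5.1(a), the sequence $g(\pi_nx)$, $n\ge m$, is nondecreasing. Extend $g$ to $Z$ by
$$g(x)=\lim_ng(\pi_nx).\tag{5.4}$$
By Lemma 5.1(b) and (d), the zero set of $g$ is $K$. This proves (a).

*Step 3: lower semicontinuity.* Let $0\le\theta<1$, $x_k\to x$ and $g(x_k)\le\theta$. We must show that $g(x)\le\theta$, and we may assume $x\notin K$. After discarding finitely many terms, choose $n_0\ge m$ with $a_{n_0}^2>\theta$ and $d(x_k,K)>\eta_{n_0}$ for all $k$. We first prove that
$$d(\pi_nx_k,\pi_{n-1}x_k)\le\eta_n,\qquad d(x_k,\pi_nx_k)\le\eta_n\qquad(n>n_0).\tag{5.5}$$

Write $z=x_k$. Suppose that $n>n_0$, $\pi_nz\notin K$ and $\pi_nz\ne\pi_{n-1}z$. Then $\pi_{n-1}z=p_n$ and $\pi_nz=\gamma_n(t)$ for some $t$. By (5.3), $ta_n\le g(z)<a_n^2$. So (5.2) applies, and the first inequality of (5.5) holds whenever $n>n_0$ and $\pi_nz\notin K$.

Since $g(z)>0$, there is a least $n_1\ge n_0$ such that $\pi_nz\notin K$ for all $n>n_1$. The sequence $(\pi_nz)$ is then Cauchy, and it converges to $z$ by Lemma 5.1(b). Hence $d(z,\pi_nz)\le\sum_{j>n}\eta_j\le\eta_n$ for $n\ge n_1$. As $d(z,K)>\eta_{n_0}$, this gives $\pi_{n_1}z\notin K$. Minimality forces $n_1=n_0$, and (5.5) follows.

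Pass to a diagonal subsequence such that $\pi_nx_k\to y_n\in T_n$ for every $n$. Then $\pi_{n-1}y_n=y_{n-1}$, and for $n>n_0$,
$$g(y_n)\le\theta,\qquad d(y_n,y_{n-1})\le\eta_n,\qquad d(x,y_n)\le\eta_n.$$
If $(y_n)$ is eventually constant, its final value is $x$, and we are done.

Otherwise the set $J=\{n>n_0:y_n\ne y_{n-1}\}$ is infinite. For $n\in J$, we have $y_{n-1}=p_n$ and $d(x,p_n)\le2\eta_n$. By (5.1),
$$x\in K^j\quad\Longrightarrow\quad y_{n-1}\in K^j\ \text{ for all }n\in J\text{ with }n\ge j.\tag{5.6}$$
If $x$ belonged to some $A_s$, then $y_{n-1}\in T_s$ for arbitrarily large $n$. This would make $(y_n)_{n\ge s}$ constant. Therefore $x\notin T$.

By Lemma 5.1(c), for infinitely many $s$ there is $K^j\in\mathscr K_s$ containing $x$. For such $s$ and large $n\in J$, (5.6) and Lemma 5.1(d) give
$$y_{s-1}=\pi_{s-1}y_{n-1}=p_s=\pi_{s-1}x.$$
Letting $s\to\infty$ in (5.4) yields $g(x)\le\theta$.

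*Step 4: proof of (b).* Write $\mathbf g=(g_i)$. For $V\subseteq Z$, put
$$Q_V=\{r\in\mathbb I:\mathbf g(z)\le r\text{ for some }z\in V\}.$$
The set $Q_T$ is convex, because all $g_i$ are convex along the same geodesics. The set $Q_Z$ is closed, by Step 3 and compactness of $Z$. By (5.4),
$$\mathbf g(Z)\subseteq\operatorname{cl}Q_T\subseteq Q_Z.$$
Continuous linear functionals on $\mathbb R^{\mathbb N}$ involve only finitely many coordinates. So the separation theorem places $(\int g_i\,d\mu)_i$ in the closed convex set $\operatorname{cl}Q_T$, and hence in $Q_Z$. □

**Theorem 5.1.** *For a nonempty compact metrizable space $Z$, the following are equivalent.*

(a) *$Z$ is homeomorphic to $\operatorname{Min}(F,S)$ for some problem satisfying the hypotheses of Theorem 4.1.*

(b) *$Z$ has a path stratification.*

(c) *There are a compact convex set $S\subseteq\ell^2$ and an u.s.c. map $F:S\rightrightarrows\mathbb R^3$ with nonempty compact convex values, strictly convex for $C=\mathbb R^3_+$, such that $\operatorname{Min}(F,S)=\operatorname{WMin}(F,S)$ is homeomorphic to $Z$.*

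*Proof.* Lemma 2.1 gives (c)⇒(a), and Theorem 4.1 gives (a)⇒(b). Assume (b). The one-point case is trivial, so we may take $(g_j)$ from Proposition 5.1.

Let $S$ be the set of Borel probability measures on $Z$, with the weak* topology. It is compact and convex. If $(u_k)$ is dense in the unit ball of $C(Z)$, then $\mu\mapsto(2^{-k}\int u_k\,d\mu)_k$ embeds $S$ affinely and homeomorphically in $\ell^2$. The Dirac measures $\delta_x$ form a homeomorphic copy of $Z$ in $S$.

Enumerate as $h_1,h_2,\ldots$ all finite products, with repetitions allowed, of the functions $\exp(g_j-1)$. They are lower semicontinuous with values in $(0,1]$. Define
$$f_i(\mu)=\int h_i\,d\mu\quad(i\ge1),\qquad f_0=\sum_{i\ge1}2^{-i}f_i^2,\qquad f=(f_i)_{i\ge0}.$$
Each $h_i$ is an increasing limit of continuous functions. So all $f_i$ are lower semicontinuous and convex, with values in $[0,1]$.

The affine functions $f_i$, $i\ge1$, separate measures. Indeed, suppose they agree at $\mu$ and $\nu$. The images of $\mu$ and $\nu$ under $(\exp(g_j-1))_j:Z\to\mathbb I$ then have equal moments, so they coincide by the Stone–Weierstrass theorem. Thus $\mu=\nu$ on the $\sigma$-algebra generated by the $g_j$. By Proposition 5.1(a), this is the Borel $\sigma$-algebra.

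It follows that $f_0$ is strictly convex. Let $F$ be the u.s.c. strictly convex map given by Proposition 3.2. Then $\mu$ is minimal exactly when $f(\nu)\le f(\mu)$ implies $\nu=\mu$.

Given $\mu$, take $z$ from Proposition 5.1(b). If $h_i=\exp\sum_jn_j(g_j-1)$ with integers $n_j\ge0$, Jensen's inequality gives
$$h_i(z)\le\exp\int\sum_jn_j(g_j-1)\,d\mu\le\int h_i\,d\mu.$$
Hence $f(\delta_z)\le f(\mu)$. In particular, every minimal measure is a Dirac measure.

Conversely, suppose $f(\mu)\le f(\delta_x)$. With $z$ as above,
$$f(\delta_z)\le f(\mu)\le f(\delta_x),$$
so $g_j(z)\le g_j(x)$ for all $j$. Every zero set that contains $x$ therefore contains $z$. These sets form a network, so $z=x$. Hence $f(\mu)=f(\delta_x)$ and $\mu=\delta_x$.

Thus $\operatorname{Min}(F,S)=\{\delta_x:x\in Z\}$, and Lemma 2.1 completes the proof. □

Example 2.1 gives the following consequence.

**Corollary 5.1.** *Every compact metrizable continuous image of $[0,\infty)$ is realized as in Theorem 5.1(c). In particular, a nonempty locally connected compact metrizable space is so realized if and only if it is connected.*

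**Remark 5.1.** The circle and the Warsaw circle show that the solution set in Theorem 4.1 need be neither simply connected nor locally connected. So the extra hypothesis in Theorem 4.1(c) cannot be dropped.

## 6. Application to Games under Uncertainty

Consider finitely many players $\alpha$ with strategy sets $S_\alpha\subseteq X$, an uncertainty set $U$, and losses $J_\alpha:\prod_\beta S_\beta\times U\to Y$. Against the strategies $z_{-\alpha}$ of the others, player $\alpha$ faces the map
$$F_\alpha(w)=\{J_\alpha((w,z_{-\alpha}),u):u\in U\}.$$
Its minimal solutions are the *robust best replies*. A robust Nash equilibrium in the sense of [6] is a profile in which every strategy is such a reply. Theorem 4.1 applies directly.

**Corollary 6.1.** *Let $S_\alpha$ be nonempty, compact and convex. Let $F_\alpha$ be u.s.c. and strictly natural quasi-convex, with nonempty compact values. Then the robust best replies to $z_{-\alpha}$ form a nonempty path connected set. This set is contractible if $F_\alpha$ is continuous.*

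The conclusion does not pass to the set of equilibria, even when the losses are jointly continuous and strictly convex. The following example shows this, and so it contradicts [6, Theorem 5.1] as stated.

**Example 6.1.** Take $S_1=S_2=[-1,1]$, $Y=\mathbb R$, $C=\mathbb R_+$, a one-point set $U$, and
$$J_1(z)=(z_1-z_2^3)^2+7z_2^2,\qquad J_2(z)=(z_2-z_1)^2+z_1^2.$$
Both losses are strictly convex on the square. For $J_1$, the Hessian has first entry $2$ and determinant $28-24z_1z_2+24z_2^4>0$. The best replies are $z_1=z_2^3$ and $z_2=z_1$. So the equilibria are exactly $(-1,-1)$, $(0,0)$ and $(1,1)$.

## 7. Conclusions

For compact-valued, strictly natural quasi-convex maps on compact convex sets, upper semicontinuity makes the solution set path connected. The compact spaces that arise are exactly the metrizable ones with a path stratification, whereas continuity forces the solution set to be an absolute retract. We leave open the description of the noncompact solution sets, and of the solution sets that arise when the decision space is finite-dimensional.
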